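\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}

\title{The Communication Complexity of\\ Distributed Training with Correlated Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many bits two agents must exchange to train a linear model on correlated data. Each agent observes $d$ Gaussian features of every sample, the canonical correlations between the agents are at most $1-\mu$, and the label noise has variance $\sigma^2$. When $d$ is at least a fixed polynomial in $1/\mu$ and $1/\varepsilon$, reaching excess loss $\varepsilon$ takes
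\[
\Theta\left(\frac{d}{\sqrt{\mu}}\log\frac1\varepsilon+\frac{d\sigma^2}{\varepsilon}\right)
\]
bits. The lower bound covers every interactive randomized protocol, with unlimited samples, rounds and local computation. The same method shows that, in high dimension, minimizing the sum of two quadratics with condition number $\kappa$ takes $\Omega(d\sqrt\kappa\log(1/\varepsilon))$ bits. Hence no encoding of messages can beat Nesterov's acceleration, a barrier that was known for restricted classes of algorithms. Both results follow from a theorem on alternating products of two random rotations: even a small correlation with the $k$-th vector of the resulting chain costs $\Omega(dk)$ bits.
\end{abstract}

\noindent\textbf{Keywords:} Distributed Training, Vertical Federated Learning, Communication Complexity, Acceleration, Martingales

\section{Introduction}

Devices that observe one environment collect data that overlaps. Much of what a device could tell a neighbor is already known to that neighbor, and the valuable part is the small remainder. No device can identify this remainder alone, since it is defined by data that the device never sees.

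\citet{sb} introduced cordial learning (CL) for this setting. Each agent sends a short embedding of its input, and its peers train coordination layers that use it. For linear models, they proved asymptotic convergence to a global optimum. Their key assumption is that the embedding that is best for an agent's own label contains everything its peers need, so it can be learned locally. They asked how fast training can be made, and how an agent can learn to compress its input for the loss of \emph{another} agent.

These questions are hardest when the correlation is strong, as in the following examples.

\textbf{Nearby Sensors:} Two sensor arrays record almost the same field. A leak or a fault shows up only in a subtle discrepancy between their readings.

\textbf{Shared Customers:} Two institutions hold largely redundant features of the same people. The benefit of joint training lies in the few combinations of features on which their records differ.

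Let $1-\mu$ be the largest canonical correlation between two agents. The joint regression problem then has condition number of order $1/\mu$, and accelerated gradient methods exchange about $\mu^{-1/2}\log(1/\varepsilon)$ long vectors. However, agents are not obliged to send gradients or embeddings. They can send sketches, hashes, pieces of a preconditioner, or the output of a neural network trained to communicate. Is the factor $\mu^{-1/2}$ a weakness of our algorithms, or a property of correlated data?

We prove that it is a property of the data, and we determine the optimal number of bits up to a constant factor. The expensive part of training is precisely learning what to send: the lower bound holds even if the optimal coordination layer is supplied for free. A quantized and accelerated form of CL attains the bound, with no assumption relating the tasks of the agents.

The question also has a classical form. In the problem of \citet{tl}, two processors each hold a convex function and wish to minimize the sum. We show that $\Omega(d\sqrt\kappa\log(1/\varepsilon))$ bits are necessary, already for quadratics. To our knowledge, this is the first lower bound for unrestricted interactive protocols that contains the factor $\sqrt\kappa$.

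\section{Previous Work}

\citet{tl} proved a lower bound of order $d\log(1/\varepsilon)$ bits for distributed convex optimization, and \citet{ka} extended it to many machines. These bounds cover all protocols but have no polynomial dependence on the condition number. Bounds of order $d^2$ are known for linear systems and regression when the conditioning is unrestricted \citep{vww,ghadiri}, and for one-pass algorithms \citep{dks}.

\citet{as} proved that $\Omega(\sqrt\kappa\log(1/\varepsilon))$ rounds are necessary under a structural assumption on the vectors that the machines can compute. Their bound without this assumption covers a single round. Related restrictions are used for networks by \citet{scaman}, and for data partitioned by features by \citet{clz}. All of these constructions descend from the chain-shaped quadratic in \citet{nesterov}, and so does ours. Lower bounds for arbitrary algorithms that make matrix-vector queries are also known \citep{bhsw,chewi}. They do not limit communication, since an agent can send any function of its entire matrix.

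Our chain theorem is a linear analogue of pointer chasing \citep{nw}. The difference is that one vector can carry information on all steps of the chain at once, and that we do not limit the number of rounds. We use the cleaning procedure of \citet{gstw}, in which the players reveal linear measurements until their conditional covariances are small. They used it to bound the first two Fourier levels of protocols for XOR functions. Lemma~\ref{lem:clean} adapts it to rotations. The new step is to control alternating products of any length using only this second-moment information.

The term $d\sigma^2/\varepsilon$ in our lower bound is a short consequence of an inequality of \citet{hlps}. Our algorithm combines known ideas: preconditioning by a subsample \citep{pw}, randomized rounding \citep{qsgd}, differential quantization \citep{tl,lkh}, and periodic encoding against side information \citep{mst}. We arrange them so that no logarithmic factor is lost.

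Finally, the distributed Karhunen--Lo\`eve transform \citep{gdv,sgl} designs embeddings when the joint covariance is known. We study the cost of finding an embedding when it is not.

\section{Problem Formulation}

We consider two agents that observe different parts of the same samples. Agent~1 observes an input $X_1\in\R^d$ and a label $Y\in\R$, and agent~2 observes an input $X_2\in\R^d$.

A \emph{protocol} may use any finite number of independent samples, as well as shared and private randomness. The agents send one bit at a time. The past bits and the shared randomness determine who speaks, and each bit is an arbitrary measurable function of all that the speaker knows. The \emph{cost} is the largest number of bits that the protocol can send. At the end, each agent computes its own parameters from all that it knows. The parameters need not be communicated.

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_\op$ is the operator norm, and $\|w\|_\Sigma^2=w^T\Sigma w$. Logarithms and information are in natural units. The letters $c,C$ denote positive absolute constants that may change between occurrences.

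\subsection{Linear Mean-Squared Error Model}

Let $X=(X_1,X_2)$ be a centered Gaussian vector with covariance $\Sigma$. As in \citet{sb}, each agent's input is whitened and the label is linear in all inputs:
\begin{equation}\label{eq:model}
\Cov(X_1)=\Cov(X_2)=I,\qquad \Sigma\succeq\mu I,\qquad Y=w_*^TX+\nu,\qquad \|w_*\|_\Sigma\le1 .
\end{equation}
Here $\nu\sim\mathcal N(0,\sigma^2)$ is independent of $X$. The condition $\Sigma\succeq\mu I$ says that $\|\Cov(X_1,X_2)\|_\op\le1-\mu$. The agents know $\mu$ and $\sigma$, but not $\Sigma$ or $w_*$.

Agent~2 outputs an embedding $M\in\R^{m\times d}$. Agent~1 outputs a local model $a\in\R^d$ and a coordination layer $\Lambda\in\R^{1\times m}$. The excess loss on a fresh sample is
\begin{equation}\label{eq:loss}
\E\left\{(Y-a^TX_1-\Lambda MX_2)^2\right\}-\sigma^2 .
\end{equation}
Let $\mathsf{Bits}(d,m,\mu,\sigma,\varepsilon)$ be the smallest cost of a protocol that, for every distribution satisfying \eqref{eq:model}, makes \eqref{eq:loss} at most $\varepsilon$ with probability at least $2/3$.

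\section{Accelerated Cordial Learning Algorithm and Performance}

Algorithm~\ref{alg} halves the prediction error in every stage. It first estimates the gradient of the loss from fresh samples, using four bits per sample. It then removes the effect of the correlation by solving a linear system on a fixed set of $O(d)$ samples. In this second step, the agents exchange only changes in their rounded embedded outputs. The label noise is paid for in the first step and the correlation in the second, so the two costs add rather than multiply.

\begin{algorithm}[ht]
\caption{Accelerated Cordial Learning}\label{alg}
\textbf{Initialization:} Fix large constants $C_1,C_2,C_3$ and a small constant $c_1$. Draw $D=C_1d$ samples. Let the rows of $Z_i\in\R^{D\times d}$ be the inputs of agent $i$, divided by $\sqrt{5D}$. Set $w_1=w_2=0$ and $\beta=1-\sqrt{\mu/6}$.

\textbf{For $s=1,\frac12,\frac14,\ldots$, while $s>\sqrt\varepsilon$:}
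\begin{enumerate}
\item \textbf{Estimate the Gradient:} Let $\tau=10(\sigma+s)$ and draw $\lceil C_2d\tau^2/s^2\rceil$ fresh samples. For each of them, let $\psi_1=(Y-w_1^TX_1)/\tau$ and $\psi_2=w_2^TX_2/\tau$. Agent $i$ sends independent random signs $S_i,S_i'$ with means $\sin\psi_i,\cos\psi_i$. It lets $5h_i$ be the average of $\tau(S_1S_2'-S_1'S_2)X_i$ over these samples.

\item \textbf{Decorrelate:} Set $u_i^{-1}=u_i^0=0$ and $q_i^{-1}=0$. For $t=0,\ldots,\lceil C_3/\sqrt\mu\rceil$, agent $i$ does the following.
\begin{enumerate}
\item Compute $p_i^t=u_i^t+\beta(u_i^t-u_i^{t-1})$.
\item Round each coordinate of $Z_ip_i^t$, independently and without bias, to an adjacent multiple of $c_1s/\sqrt D$. Call the result $q_i^t$.
\item Send $q_i^t-q_i^{t-1}$, writing each integer multiple in signed unary.
\item Set $u_i^{t+1}=p_i^t+h_i-Z_i^T(q_1^t+q_2^t)$.
\end{enumerate}

\item \textbf{Update:} Agent $i$ adds its last iterate $u_i$ to $w_i$.
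\end{enumerate}
\textbf{Output:} $a=w_1$, $M=w_2^T$ and $\Lambda=1$, padded with zeros if $m>1$.
\end{algorithm}

Our main theorem says that no protocol improves on this algorithm by more than a constant factor.

\begin{thm}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $\mu,\varepsilon\in(0,c]$, $\sigma\ge0$, $m\ge1$ and $d\ge C(m/(\mu\varepsilon))^{12}$,
\[
c\,d\left(\frac{\log(1/\varepsilon)}{\sqrt\mu}+\frac{\sigma^2}{\varepsilon}\right)
\le\mathsf{Bits}(d,m,\mu,\sigma,\varepsilon)\le
C\,d\left(\frac{\log(1/\varepsilon)}{\sqrt\mu}+\frac{\sigma^2}{\varepsilon}\right).
\]
Algorithm~\ref{alg} attains the upper bound. The lower bound holds even if $a$ and $\Lambda$ are replaced by the best choices for the learned embedding $M$.
\end{thm}

For noiseless labels, a centralized learner recovers $w_*$ from $2d$ samples, whatever the correlation. In contrast, a scheme that sends a bounded number of bits each time it processes a sample needs $\Omega(d\mu^{-1/2}\log(1/\varepsilon))$ such steps.

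The lower bound rests on the following problem. Agent~1 holds $A$ and agent~2 holds $B$, which are independent Haar-distributed orthogonal $n\times n$ matrices. A fixed unit vector $x_0$ defines the chain
\begin{equation}\label{eq:chain}
x_j=W_jx_{j-1},\qquad W_j=\begin{cases}A,&j\text{ odd},\\ B,&j\text{ even}.\end{cases}
\end{equation}
The agents can find $x_k$ by exchanging $k$ vectors. The next theorem shows that there is no shortcut, even to a subspace that is only slightly correlated with $x_k$.

\begin{thm}\label{thm:chain}
Let $k$ be odd, $m\ge1$, $\xi\in(0,1]$ and $n\ge C(km/\xi)^{12}$. Consider a randomized protocol on $(A,B)$ of cost at most $10^{-5}nk$, after which agent~2 outputs $Q\in\R^{m\times n}$ with $\|Q\|_\op\le1$. Then, with probability at least $0.9$,
\[
\|Qx_k\|\le2^{-k}+\xi .
\]
\end{thm}

It is essential that Theorem~\ref{thm:chain} excludes small correlations. The solution of an ill-conditioned problem is spread over many vectors of the chain, so its correlation with any one of them is small.

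The same theorem applies when the data is partitioned by samples, as in standard federated learning.

\begin{thm}\label{thm:convex}
Let $\kappa\ge C$, $0<\varepsilon\le1/\kappa$ and $d\ge C\varepsilon^{-18}$. Agent $i\in\{1,2\}$ holds a quadratic $f_i$ on $\R^d$ with $\kappa^{-1}I\preceq\nabla^2f_i\preceq I$. Let $f=f_1+f_2$. Suppose that for every such pair, with probability at least $2/3$, a protocol lets agent~2 output a point $z$ with
\[
f(z)-\min f\le\varepsilon\,(f(0)-\min f).
\]
Then its cost is at least $c\,d\sqrt\kappa\log(1/\varepsilon)$.
\end{thm}

Nesterov's method solves this problem by exchanging $O(\sqrt\kappa\log(1/\varepsilon))$ vectors. Theorem~\ref{thm:convex} matches it up to the number of bits per coordinate.

\section{Communication Analysis}

This section develops the lemmas behind the three theorems, whose proofs are completed in the appendices. We follow the conditional means of $A$ and $B$ as seen by an observer of the conversation. For any process, we write $\Delta V_t=V_t-V_{t-1}$.

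Conditional means alone can be misleading. For example, the observer might know $Ax_0$ up to its sign, so that its mean is still zero. The first lemma, which follows \citet{gstw}, exposes such hidden information at a constant-factor cost.

\begin{lem}\label{lem:clean}
Consider a deterministic protocol of $T$ bits on $(A,B)$. After each bit, one can insert almost surely finitely many real-valued messages from the same speaker so that the following holds. Let $\F_t$ be generated by the first $t$ bits and the messages inserted after them. Let $\bar A_t=\E\{A\mid\F_t\}$ and $\bar B_t=\E\{B\mid\F_t\}$. Then, for all $t\le T$:
\begin{enumerate}
\item[(i)] At most one of $\Delta\bar A_t$ and $\Delta\bar B_t$ is nonzero.
\item[(ii)] For every matrix $F$, both $\Var(\ip FA\mid\F_t)$ and $\Var(\ip FB\mid\F_t)$ are at most $12\|F\|^2/n$.
\item[(iii)] $\E\{\|\bar A_t\|^2+\|\bar B_t\|^2\}\le9t/n$.
\end{enumerate}
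\end{lem}

\begin{proof}
We first relate means to information. Let $G$ have independent $\mathcal N(0,1/n)$ entries. In its polar decomposition $G=AS$, the factor $A$ is Haar and independent of $S$, and $\E S=sI$ for a scalar $s$. We have $\E\Tr S^2=n$ and $\E\Tr S^4=2n+1\le3n$, so H\"older's inequality gives $s^2\ge1/3$. Since $A=\E\{G\mid A\}/s$, Jensen's inequality gives
\[
\E e^{\ip FA}\le e^{3\|F\|^2/(2n)} .
\]
By the variational formula for relative entropy, every random variable $\Pi$ therefore satisfies
\begin{equation}\label{eq:info}
\E\left\{\|\E\{A\mid\Pi\}\|^2+\|\E\{B\mid\Pi\}\|^2\right\}\le\frac6n I(A,B;\Pi).
\end{equation}

Let $\eta=12/n$. Suppose that agent~1 has just sent a bit; the other case is symmetric. Let $v$ be the largest variance of $\ip FA$ over $\|F\|=1$, conditional on all messages so far. If $v>\eta$, agent~1 takes a maximizer $F$, chosen as a measurable function of these messages. It announces $\ip FA+N$, with fresh private noise $N\sim\mathcal N(0,\eta)$. It repeats this until $v\le\eta$. The bits of the original protocol ignore the inserted messages.

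Given the past, an inserted message carries information at most $\frac12\log(1+v/\eta)\le v/(2\eta)$ about $(A,B)$. It increases the expected squared norm of the conditional mean by at least $v^2/(v+\eta)\ge v/2$, since this is the variance explained by the best linear estimator of $\ip FA$.

Stop the conversation before bit $t+1$, and let $\Pi$ consist of its first $l$ messages, for any finite $l$. Let $V$ be the sum of the values $v/2$ over the inserted messages in $\Pi$, and let $K\le2n$ be the left side of \eqref{eq:info}. Orthogonality of martingale increments gives $\E V\le K$. The chain rule for information gives
\[
K\le\frac6n\left(t\log2+\frac{\E V}\eta\right)\le\frac{6t\log2}n+\frac K2 .
\]
Thus $K\le9t/n$ for all $l$. Each inserted message adds at least $\eta/2$ to $V$, so their expected number is finite. Letting $l\to\infty$ proves (iii).

The likelihood of any history is a function of $A$ times a function of $B$. Hence $A$ and $B$ stay conditionally independent, and a message changes only the conditional law of its sender's matrix. This proves (i). It also proves (ii), which holds at $t=0$, where the variance is $\|F\|^2/n$, and is restored by the speaker after every bit.
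\end{proof}

Write $\bar W_j(t)=\E\{W_j\mid\F_t\}$. These matrices satisfy $\bar W_j(0)=0$ and $\|\bar W_j(t)\|_\op\le1$. Our central objects are the martingales
\begin{equation}\label{eq:y}
y_0(t)=x_0,\qquad y_j(t)=\sum_{s=1}^t\Delta\bar W_j(s)\,y_{j-1}(s-1),\quad j\ge1 .
\end{equation}
The vector $y_j$ collects the information about $x_j$ that was revealed in the order of the chain. The next lemma shows that such information travels slowly.

\begin{lem}\label{lem:slow}
If $T_0\le10^{-5}nk$, then $\|y_k(T_0)\|\le2^{-k}$ with probability at least $0.93$.
\end{lem}

\begin{proof}
Let $\lambda=360$, and define
\[
\Phi_t=\sum_{j=0}^k\lambda^j\|y_j(t)\|^2,\qquad
V_t=\sum_{s=1}^t\E\{\|\Delta\bar A_s\|^2+\|\Delta\bar B_s\|^2\mid\F_{s-1}\}.
\]
By \eqref{eq:y}, $\E\{\|\Delta y_j(t)\|^2\mid\F_{t-1}\}\le\|y_{j-1}(t-1)\|^2\Delta V_t$. Therefore
\[
\E\{\Phi_t\mid\F_{t-1}\}\le(1+\lambda\Delta V_t)\Phi_{t-1},
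\]
so $e^{-\lambda V_t}\Phi_t$ is a supermartingale that starts at $1$. Lemma~\ref{lem:clean} gives $\E V_{T_0}\le9\cdot10^{-5}k$. By Markov's inequality, both $\lambda V_{T_0}\le k$ and $e^{-\lambda V_{T_0}}\Phi_{T_0}\le30$ hold except with probability $0.0324+1/30<0.07$. In that case $\|y_k(T_0)\|^2\le30(e/360)^k\le4^{-k}$.
\end{proof}

Information can also arrive out of order. Agent~1 might reveal $Av$ for some vector $v$, and a later message of agent~2 might show that the chain passes through $v$. The next lemma shows that such coincidences are negligible. Its bound does not depend on the number of rounds.

\begin{lem}\label{lem:freeze}
Let $\bar W$ be $\bar A$ or $\bar B$, and let $K\ge1$ satisfy $\E\|\bar W_T\|^2\le K$. Let $\tau\le T$ be a stopping time. Let $L_t$ be a matrix martingale and $y_t$ a vector martingale, both defined from a fixed time $t_0$. Assume that
\[
\|L_t\|_\op\le1,\qquad\|L_t\|^2\le100K,\qquad\|y_t\|\le2\qquad\text{for }t_0\le t<\tau,
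\]
and that $\E\sum_{t_0<t\le\tau}(\|\Delta L_t\|^2+\|\Delta y_t\|^2)\le5K$. Then
\[
\E\Big\|\sum_{t_0<t\le\tau}L_{t-1}\,\Delta\bar W_t\,y_{t-1}\Big\|^2\le\frac{CK^2}{\sqrt n}.
\]
\end{lem}

\begin{proof}
The summands are martingale differences, so it suffices to bound the expected sum of their squared norms. Let $\delta=n^{-1/4}$ and $s_0=t_0$. Let $s_{i+1}$ be the first $t\in(s_i,\tau]$ at which
\[
\|L_t-L_{s_i}\|^2+\|y_t-y_{s_i}\|^2>\delta^2,
\]
or $\infty$ if there is none. Martingale increments between stopping times are orthogonal. Hence the expected number of finite $s_i$ is at most $1+5K/\delta^2$.

For $s_i<t\le\min\{s_{i+1},\tau\}$, the values at time $t-1$ are within $\delta$ of those at time $s_i$. Thus
\[
\|L_{t-1}\Delta\bar W_ty_{t-1}\|\le\|L_{s_i}\Delta\bar W_ty_{s_i}\|+3\delta\|\Delta\bar W_t\| .
\]
Let $W$ be the matrix whose conditional mean is $\bar W$. On the event $s_i<\tau$,
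\[
\E\Big\{\sum_{s_i<t\le T}\|L_{s_i}\Delta\bar W_ty_{s_i}\|^2\,\Big|\,\F_{s_i}\Big\}
\underset{(a)}{\le}\E\left\{\|L_{s_i}(W-\bar W_{s_i})y_{s_i}\|^2\mid\F_{s_i}\right\}
\underset{(b)}{\le}\frac{12}n\|L_{s_i}\|^2\|y_{s_i}\|^2 ,
\]
where (a) uses orthogonality of increments and Jensen's inequality, and (b) applies Lemma~\ref{lem:clean}(ii) to each row of $L_{s_i}$. The last expression is at most $4800K/n$. Summing over $i$ gives the bound
\[
\frac{9600K}n\left(1+\frac{5K}{\delta^2}\right)+18\delta^2K\le\frac{CK^2}{\sqrt n}.\qedhere
\]
\end{proof}

We now connect the chain to least squares. For $\theta\in(0,1/2]$ and $\gamma=1-\theta$, define on $\R^n\times\R^n$
\begin{equation}\label{eq:R}
R(u,v)=(u-\gamma Bv,\;v-\gamma Au),\qquad z_0=(x_0,0).
\end{equation}
The next lemma shows that every approximate solution of $Rz=z_0$ is correlated with distant vectors of the chain.

\begin{lem}\label{lem:geometry}
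Let $k\le n/2$ be odd, and let $\omega=\theta^{-2}(\sqrt{3/n}+2\gamma^{n/2})$. With probability at least $1-3\omega\gamma^{-k}$ over $(A,B)$, the following holds. For all $z=(u,v)$ and $\alpha\in\R$, with $r=Rz-\alpha z_0$,
\begin{equation}\label{eq:geometry}
\|z\|\le|\alpha|\sqrt{\frac2\theta}+\frac{\|r\|}\theta,\qquad
|\ip v{x_k}|\ge\frac{|\alpha|\gamma^k}2-\sqrt{\frac2\theta}\,\|r\| .
\end{equation}
\end{lem}

\begin{proof}
Write $R=I-\gamma P$, where $P(u,v)=(Bv,Au)$ is orthogonal. The vector $P^jz_0$ equals $(x_j,0)$ for even $j$ and $(0,x_j)$ for odd $j$. Let $\rho_j=\ip{z_0}{P^jz_0}$. Then $\rho_j=0$ for odd $j$, and $\rho_{2l}=x_0^TU^lx_0$, where $U=BA$ is Haar.

For a Haar orthogonal matrix and $1\le l\le n/4$, it is known that $\E(\Tr U^l)^2$ equals $l$ for odd $l$ and $l+1$ for even $l$ \citep{de}. By invariance under conjugation, we may replace $x_0$ by a uniform unit vector. This gives
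\[
\E\rho_{2l}^2=\frac{\E\{(\Tr U^l)^2+\Tr U^{2l}\}+n}{n(n+2)}\le\frac3n .
\]
Thus $\E|\rho_j|\le\sqrt{3/n}$ for $1\le j\le n/2$, while $|\rho_j|\le1$ for all $j$.

Let $z_*=R^{-1}z_0=\sum_{j\ge0}\gamma^jP^jz_0$. Then
\[
\|z_*\|^2=\sum_{i,j\ge0}\gamma^{i+j}\rho_{|i-j|},\qquad
\ip{z_*}{P^kz_0}=\sum_{j\ge0}\gamma^j\rho_{|j-k|}.
\]
The terms with $\rho_0=1$ contribute $1/(1-\gamma^2)\le1/\theta$ and $\gamma^k$, respectively. In each sum, the other terms have total expected absolute value at most $\omega$. By Markov's inequality, with the stated probability,
\[
\|z_*\|^2\le2/\theta\qquad\text{and}\qquad\ip{z_*}{P^kz_0}\ge\gamma^k/2 .
\]

We have $z=\alpha z_*+R^{-1}r$ and $\|R^{-1}\|_\op\le1/\theta$, which gives the first inequality. For the second,
\[
\ip v{x_k}=\alpha\ip{z_*}{P^kz_0}+\ip r{R^{-T}P^kz_0}.
\]
The operator $R^{-1}$ is normal and its transpose commutes with $P$, so $\|R^{-T}P^kz_0\|=\|z_*\|$.
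\end{proof}

The last lemma concerns Algorithm~\ref{alg}. It shows that rounding errors do not build up under acceleration, so a constant number of bits per coordinate is enough.

\begin{lem}\label{lem:solver}
Let $Z=[Z_1\;Z_2]$, $H=Z^TZ$ and $u_*=H^{-1}(h_1,h_2)$. Assume that $\frac\mu6I\preceq H\preceq\frac12I$ and $\|u_*\|_H\le2s$. For suitable $c_1$ and $C_3$, with probability at least $1-C\mu^{-1/2}e^{-d}$, Step~2 sends at most $CD/\sqrt\mu$ bits and its last iterate $u$ satisfies $\|u-u_*\|_H\le s/20$.
\end{lem}

\begin{proof}
Let $\chi_t=q_1^t+q_2^t-Zp^t$ be the rounding error. Fix a singular value $\sqrt\lambda$ of $Z$, with left singular vector $\ell$. Let $e_t$ be the coordinate of $u^t-u_*$ along the corresponding right singular vector. Then
\[
e_{t+1}=\phi e_t-\pi e_{t-1}-\sqrt\lambda\ip\ell{\chi_t},\qquad
\phi=(1-\lambda)(1+\beta),\quad\pi=(1-\lambda)\beta .
\]
Define
\[
\mathcal E_t=e_t^2-\phi e_te_{t-1}+\pi e_{t-1}^2
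=\Big(e_t-\frac\phi2e_{t-1}\Big)^2+\Big(\pi-\frac{\phi^2}4\Big)e_{t-1}^2 .
\]
Since $(1-\beta)^2\le\lambda\le1/2$ and $\beta\ge1/2$,
\[
\pi-\frac{\phi^2}4=\frac{1-\lambda}4\left(\lambda(1+\beta)^2-(1-\beta)^2\right)\ge\frac\lambda8,
\qquad0\le1-\frac\phi2\le2\sqrt\lambda .
\]
It follows that
\begin{equation}\label{eq:energy}
\lambda e_{t-1}^2\le8\mathcal E_t,\qquad(e_t-e_{t-1})^2\le49\mathcal E_t .
\end{equation}
Without rounding errors, $\mathcal E_{t+1}=\pi\mathcal E_t$, where $\pi\le\min\{\beta,1-\lambda\}$.

By linearity, $u^t-u_*$ is a noiseless part plus the response to the rounding errors. For the noiseless part, $\mathcal E_0=\lambda e_0^2$, and these values sum to $\|u_*\|_H^2\le4s^2$. By \eqref{eq:energy}, its squared $H$-norm is at most $32\beta^ts^2$, and its increments have norm at most $14s$.

A unit value of $\ip\ell{\chi_t}$ creates energy $\lambda$, which then decays by a factor $\pi$ per step. The energy summed over time is at most $\lambda/(1-\pi)\le1$. By \eqref{eq:energy}, the squared responses of $\sqrt\lambda e_t$ and of $e_t-e_{t-1}$ therefore have sums at most $8$ and $49$.

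The left singular vectors are orthonormal. Hence every unit linear functional of the noise part of $H^{1/2}(u^t-u_*)$, or of $u^t-u^{t-1}$, is a linear combination of the individual rounding errors whose squared coefficients sum to at most $C$. These errors are martingale differences bounded by $c_1s/\sqrt D$. We apply Azuma's inequality on a $\frac12$-net of the unit sphere of $\R^{2d}$ of size at most $5^{2d}$. It shows that both noise parts have norm at most $Cc_1s$, except with probability $e^{-d}$.

Take a union bound over the iterations. Choosing $c_1$ small and $C_3$ large gives the claimed accuracy. Moreover, $\|p^t-p^{t-1}\|\le Cs$, so $\|q_i^t-q_i^{t-1}\|_1\le Cs\sqrt D$. Each unary message thus has at most $CD/c_1$ bits.
\end{proof}

\section{Conclusions}

We determined the communication needed to train a linear model on correlated Gaussian data held by two agents. Label noise costs $d\sigma^2/\varepsilon$ bits and correlation costs $d\mu^{-1/2}\log(1/\varepsilon)$ bits, up to constants, and the two costs add. The proof shows that a protocol which is short compared with the dimension squared learns an alternating product essentially one factor at a time. This turns the classical chain argument for acceleration into a statement about arbitrary messages.

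Our lower bounds require the dimension to be polynomially large, and we did not optimize the exponents. Some such condition is needed, since about $d^2$ numbers describe the whole problem. The exact transition remains open. So do the optimal dependence on the number of agents and the cost of learning nonlinear embeddings.

\appendix

\section{Proof of Theorem \ref{thm:chain}}

By conditioning on its randomness and padding, we may assume that the protocol is deterministic and sends exactly $T_0\le10^{-5}nk$ bits.

\paragraph{Extending the protocol.}
Let $\zeta=\xi/(12k)$. The unit ball of a normed space of dimension $N$ has a $\zeta$-net of size at most $(3/\zeta)^N$. For the analysis only, we append two phases.

First, agent~2 announces a matrix $L$ from such a net, with $\|L\|_\op\le1$ and $\|L-Q\|_\op\le\zeta$. This phase ends at a fixed time $T_1$. Second, starting from $\hat x_0=x_0$, the owner of $W_j$ announces a net point $\hat x_j$ of the Euclidean unit ball with
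\begin{equation}\label{eq:net}
\|W_j\hat x_{j-1}-\hat x_j\|\le\zeta,\qquad j=1,\ldots,k .
\end{equation}
This phase ends at a fixed time $T\le T_0+(m+k)n\lceil\log_2(3/\zeta)\rceil$.

Apply Lemma~\ref{lem:clean} to the extended protocol, and define $y_j$ by \eqref{eq:y}. For $K=C(km/\xi)^2$, we have $m\le K$ and $\E\{\|\bar A_T\|^2+\|\bar B_T\|^2\}\le K$. Since $k$ is odd, $y_k$ moves only when agent~1 speaks. Hence
\begin{equation}\label{eq:still}
y_k(T_1)=y_k(T_0).
\end{equation}

\paragraph{Summation by parts.}
Define $e_j(t)=\bar W_j(t)y_{j-1}(t)-y_j(t)$. Then $e_1\equiv0$ and $e_j(0)=0$. For $j\ge2$,
\begin{align}
\Delta e_j(t)&=\bar W_j(t-1)\,\Delta y_{j-1}(t)+\Delta\bar W_j(t)\,\Delta y_{j-1}(t)\nonumber\\
&=\bar W_j(t-1)\,\Delta\bar W_{j-1}(t)\,y_{j-2}(t-1).\label{eq:parts}
\end{align}
The second term in the first line vanishes by Lemma~\ref{lem:clean}(i). Indeed, it contains the product $\Delta\bar W_j(t)\Delta\bar W_{j-1}(t)$, and consecutive matrices belong to different agents.

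\paragraph{Bounding the errors.}
Call a time $t$ \emph{bad} if
\[
\|\bar A_t\|^2+\|\bar B_t\|^2>100K\qquad\text{or}\qquad\sum_{j=1}^k\|e_j(t)\|>\frac\xi4 .
\]
Let $\tau$ be the first bad time, or $T$ if there is none. We have $y_j=\bar W_jy_{j-1}-e_j$, and the conditional means are contractions. Hence $\|y_j(t)\|\le2$ for all $j\le k$ and $t<\tau$. By \eqref{eq:y}, this implies $\E\sum_{t\le\tau}\|\Delta y_j(t)\|^2\le4K$.

We can therefore apply Lemma~\ref{lem:freeze} to \eqref{eq:parts}, with $t_0=0$, $L_t=\bar W_j(t)$ and $y_t=y_{j-2}(t)$. We also apply it with $t_0=T_1$, the constant matrix $L_t=L$, and $y_t=y_{k-1}(t)$. The results are
\[
\E\|e_j(\tau)\|^2\le\frac{CK^2}{\sqrt n},\qquad
\E\Big\|L\sum_{T_1<t\le\tau}\Delta y_k(t)\Big\|^2\le\frac{CK^2}{\sqrt n}.
\]
If a bad time exists, then $\tau$ is bad. Also, $\E\{\|\bar A_\tau\|^2+\|\bar B_\tau\|^2\}\le K$. By Markov's inequality, there is no bad time and
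\begin{equation}\label{eq:late}
\|L(y_k(T)-y_k(T_1))\|\le\xi/4,
\end{equation}
except with probability at most
\[
\frac1{100}+\frac{Ck^2K^2}{\xi^2\sqrt n}.
\]
This is at most $0.03$ when $n\ge C(km/\xi)^{12}$ with $C$ large enough.

\paragraph{Conclusion.}
Since each $W_j$ is orthogonal, \eqref{eq:net} gives $\|x_k-\hat x_k\|\le k\zeta$. All the $\hat x_j$ are $\F_T$-measurable, so \eqref{eq:net} also gives $\|\bar W_j(T)\hat x_{j-1}-\hat x_j\|\le\zeta$. Therefore
\[
\|\hat x_j-y_j(T)\|\le\|\hat x_{j-1}-y_{j-1}(T)\|+\zeta+\|e_j(T)\| .
\]
If there is no bad time, summing over $j$ yields $\|x_k-y_k(T)\|\le2k\zeta+\xi/4$. Together with \eqref{eq:still} and \eqref{eq:late}, we obtain
\[
\|Qx_k\|\le\zeta+\|Lx_k\|\le(2k+1)\zeta+\frac\xi2+\|y_k(T_0)\|\le\xi+\|y_k(T_0)\| .
\]
Lemma~\ref{lem:slow} completes the proof. \qed

\section{Proof of Theorem \ref{thm:main}}

We prove the two terms of the lower bound separately. This suffices because their maximum is at least half of their sum.

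\subsection{The Cost of Correlation}

Let $n=d-1$, $\theta=8\sqrt\mu$, $\gamma=1-\theta$ and $\xi=\sqrt{\theta\varepsilon}/10$. Let $k$ be the largest odd integer with $\gamma^k\ge12\sqrt\varepsilon$. When $\mu$ and $\varepsilon$ are below a small enough constant,
\begin{equation}\label{eq:k}
\frac{\log(1/\varepsilon)}{8\theta}\le k\le\frac{\log(1/\varepsilon)}\theta,\qquad2^{-k}\le\xi .
\end{equation}
In particular, $km/\xi\le Cm/(\mu\varepsilon)$. By the assumption on $d$, Theorem~\ref{thm:chain} applies, and the event $\mathcal G$ of Lemma~\ref{lem:geometry} has probability at least $0.99$.

\paragraph{Generating samples.}
Agents who hold $A$ and $B$ can generate any number of samples without communicating. They draw independent standard Gaussians $g,g'\in\R^n$ and $g_0,g_1\in\R$ from the shared randomness, and set
\[
\tilde X_1=\begin{pmatrix}g-\gamma A^Tg'\\ g_0\end{pmatrix},\qquad
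\tilde X_2=\begin{pmatrix}g'-\gamma B^Tg\\ g_0+\theta g_1-\sqrt\theta\,x_0^Tg\end{pmatrix},\qquad
Y=g_1+\nu .
\]
Consider the linear form with coefficients $(u,t')$ on $\tilde X_1$ and $(v,t)$ on $\tilde X_2$. It equals
\begin{equation}\label{eq:form}
\ip r{(g,g')}+(t+t')g_0+\theta tg_1,\qquad r=R(u,v)-\sqrt\theta\,t\,z_0 .
\end{equation}
Since $R$ is invertible, \eqref{eq:form} vanishes only when all coefficients are zero, and it equals $g_1$ for some choice of coefficients. Thus the inputs have a nonsingular covariance, and $Y-\nu$ is a linear function of them with variance $1$. Each agent knows the covariance of its own input, so it can compute the whitened input $X_i=\Cov(\tilde X_i)^{-1/2}\tilde X_i$.

\paragraph{Checking the model.}
Suppose that $\mathcal G$ holds and that \eqref{eq:form} has variance $1$. Then $\|r\|\le1$, $|t|\le1/\theta$ and $|t'|\le2/\theta$. By \eqref{eq:geometry} with $\alpha=\sqrt\theta\,t$, we also have $\|(u,v)\|\le(1+\sqrt2)/\theta$. The squared norm of all coefficients is thus at most $11/\theta^2$, so
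\[
\Cov\big((\tilde X_1,\tilde X_2)\big)\succeq\frac{\theta^2}{11}I .
\]
Since $\Cov(\tilde X_i)\preceq5I$, the whitened inputs satisfy $\Sigma\succeq(\theta^2/55)I\succeq\mu I$. Hence \eqref{eq:model} holds on $\mathcal G$.

\paragraph{Extracting the chain.}
Run a training protocol on these samples. Agent~2 writes its embedding as $MX_2=\tilde M\tilde X_2$ and deletes the last column of $\tilde M$. Let the rows of $Q$ be an orthonormal basis of the remaining row space, padded with zeros.

With probability at least $0.99\cdot\frac23>0.6$, the event $\mathcal G$ holds and some $a,\Lambda$ make the excess loss at most $\varepsilon$. The corresponding predictor has the form \eqref{eq:form}, with $v$ in the row space of $Q$ and
\[
\|r\|^2+(t+t')^2+(1-\theta t)^2\le\varepsilon .
\]
Thus $\|r\|\le\sqrt\varepsilon$ and $\frac12\le\theta t\le\frac32$. By \eqref{eq:geometry},
\[
\|v\|\le\frac3\theta,\qquad|\ip v{x_k}|\ge\frac{\gamma^k/4-\sqrt{2\varepsilon}}{\sqrt\theta}\ge\sqrt{\frac\varepsilon\theta}.
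\]
It follows that
\[
\|Qx_k\|\ge\frac{|\ip v{x_k}|}{\|v\|}\ge\frac{\sqrt{\theta\varepsilon}}3>2^{-k}+\xi .
\]
By Theorem~\ref{thm:chain}, the cost exceeds $10^{-5}nk$. By \eqref{eq:k}, this is at least $c\,d\mu^{-1/2}\log(1/\varepsilon)$.

\subsection{The Cost of Noise}

We use the following result of \citet{hlps}. Suppose that two agents observe the two coordinates of independent standard Gaussian pairs with correlation $\rho$, and run an interactive protocol of $b$ bits. Let $P_\rho$ be the joint law of the transcript and the samples of one agent. Then
\begin{equation}\label{eq:hlps}
D_{\mathrm{KL}}(P_\rho\,\|\,P_0)\le\rho^2b\log2 .
\end{equation}

Assume that $\sigma>0$. Take $\Sigma=I$ and $Y=2\sqrt\varepsilon\,e^TX_2+\nu$, where $e$ is a uniform unit vector. Let $\mathcal S$ be the event that the projection of $e$ on the row space of $M$ has squared norm at least $3/4$. Excess loss at most $\varepsilon$ implies $\mathcal S$, so $\mathcal S$ has probability at least $2/3$.

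Compare this with the experiment in which $Y$ has the same variance but is independent of $X$ and $e$. There, $M$ is independent of $e$. Since $m\le d/2$, concentration on the sphere bounds the probability of $\mathcal S$ by $e^{-cd}$.

Condition on $e$, on the randomness of the protocol, on the samples of $X_1$, and on the components of the samples of $X_2$ that are orthogonal to $e$. These variables have the same law in both experiments. What remains is a protocol on the pairs $(Y,e^TX_2)$, whose squared correlation is at most $4\varepsilon/\sigma^2$ in the first experiment and zero in the second. By \eqref{eq:hlps} and data processing to the indicator of $\mathcal S$,
\[
\frac{4\varepsilon}{\sigma^2}\,b\log2\ge\frac23cd-\log2 .
\]
Hence $b\ge c\,d\sigma^2/\varepsilon$.

\subsection{The Upper Bound}

Let $\hat\Sigma=5Z^TZ=5H$ be the empirical covariance of the first $D$ samples. For $C_1$ large enough, the standard bound on the singular values of a Gaussian matrix gives $0.9\Sigma\preceq\hat\Sigma\preceq1.1\Sigma$ except with probability $2e^{-d}$. Since $\mu I\preceq\Sigma\preceq2I$, the matrix $H$ then satisfies the assumption of Lemma~\ref{lem:solver}.

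Let $w=(w_1,w_2)$ and $\delta=w_*-w$. We show by induction that $\|\delta\|_\Sigma\le s$ at the start of the stage with scale $s$. This holds for $s=1$ by \eqref{eq:model}.

For a fresh sample, let $r=Y-w^TX$ and $\tilde r=\tau(S_1S_2'-S_1'S_2)$. Then $|\tilde r|\le2\tau$ and $\E\{\tilde r\mid X,Y\}=\tau\sin(r/\tau)$. Gaussian integration by parts gives
\[
\E\{\tilde rX\}=\vartheta\,\Sigma\delta,\qquad
\vartheta=\E\cos(r/\tau)=\exp\left(-\frac{\sigma^2+\|\delta\|_\Sigma^2}{2\tau^2}\right)\in[0.995,1].
\]
Every unit linear functional of $\tilde r\Sigma^{-1/2}X$ is sub-Gaussian with parameter $C\tau$. Let $h=(h_1,h_2)$. For $C_2$ large enough, a net argument gives
\[
\|\Sigma^{-1/2}(5h-\vartheta\Sigma\delta)\|\le s/8
\]
except with probability $e^{-d}$. The eigenvalues of $\Sigma^{1/2}\hat\Sigma^{-1}\Sigma^{1/2}$ lie in $[1/1.1,1/0.9]$. Therefore $u_*=H^{-1}h=5\hat\Sigma^{-1}h$ satisfies
\[
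\|u_*-\delta\|_\Sigma\le0.12s+\frac{s}{8\cdot0.9}\le0.26s .
\]
In particular, $\|u_*\|_H\le2s$, so Lemma~\ref{lem:solver} applies. It gives $\|u-u_*\|_\Sigma\le\sqrt{5/0.9}\cdot s/20\le0.12s$. Hence $\|\delta-u\|_\Sigma\le s/2$, which completes the induction.

After the last stage, the excess loss is $\|\delta\|_\Sigma^2\le\varepsilon$. There are $O(\log(1/\varepsilon))$ stages, so the failure probability is at most $C\mu^{-1/2}\log(1/\varepsilon)e^{-d}\le1/3$. When there is no failure, the number of bits is at most
\[
\sum_sCd\left(1+\frac{\sigma^2}{s^2}+\frac1{\sqrt\mu}\right)\le Cd\left(\frac{\sigma^2}\varepsilon+\frac{\log(1/\varepsilon)}{\sqrt\mu}\right).
\]
The agents stop if they reach this budget, which makes it a worst-case bound. \qed

\section{Proof of Theorem \ref{thm:convex}}

We may assume that $d=2n$, since an extra coordinate can be given a fixed quadratic term. Let $\theta=2/\sqrt\kappa$ and $\gamma=1-\theta$. For $z=(u,v)$, define
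\begin{align*}
4f_1(z)&=\gamma\|v-Au\|^2+\tfrac12\theta^2\|z\|^2,\\
4f_2(z)&=\gamma\|u-Bv\|^2+\tfrac12\theta^2\|z\|^2-2\ip{x_0}{u-\gamma Bv}+1 .
\end{align*}
The function $f_1$ depends only on $A$, and $f_2$ only on $B$. The eigenvalues of both Hessians lie between $\theta^2/4=1/\kappa$ and $(4\gamma+\theta^2)/4\le1$. Expanding the squares shows that $4f(z)=\|Rz-z_0\|^2$. Thus a successful output satisfies $\|Rz-z_0\|^2\le\varepsilon$.

Let $k$ be the largest odd integer with $\gamma^k\ge4\varepsilon^{1/4}$, and let $\xi=\varepsilon^{3/4}/3$. Note that $\theta\ge2\sqrt\varepsilon$. For $\kappa$ large enough,
\[
\frac{\log(1/\varepsilon)}{16\theta}\le k\le\frac{\log(1/\varepsilon)}\theta,\qquad2^{-k}\le\xi,\qquad\frac k\xi\le C\varepsilon^{-3/2}.
\]
By the assumption on $d$, Theorem~\ref{thm:chain} applies with $m=1$, and the event of Lemma~\ref{lem:geometry} has probability at least $0.99$. On this event, \eqref{eq:geometry} with $\alpha=1$ shows that a successful output satisfies
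\[
\|v\|\le\frac2\theta,\qquad|\ip v{x_k}|\ge2\varepsilon^{1/4}-\sqrt{\frac{2\varepsilon}\theta}\ge\varepsilon^{1/4}.
\]
Let $Q=v^T/\|v\|$, or $Q=0$ if $v=0$. With probability more than $0.6$,
\[
\|Qx_k\|\ge\frac{\theta\varepsilon^{1/4}}2\ge\varepsilon^{3/4}>2^{-k}+\xi .
\]
By Theorem~\ref{thm:chain}, the cost exceeds $10^{-5}nk\ge c\,d\sqrt\kappa\log(1/\varepsilon)$. \qed

\end{document}
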